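# Sharp Limits of Direct Robustness Control for Conformalized Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual robust optimization (CRO), a prediction set with $1-\alpha$ coverage gives a robust decision, but it can be far larger than robustness requires. Bao et al. (2025) propose choosing its radius directly from the empirical robustness, and bound the error by an unevaluated Rademacher complexity. Since only one number is tuned, one might expect a dimension-free error. We show that this is false in their portfolio problem with $p$ assets and ellipsoidal sets. With $n$ observations, competing with the best radius costs an error of order $\sqrt{p/n}$ in the robustness level, even for procedures that may output any portfolio and any loss certificate. If $\kappa$ bounds the density and scale of the standardized residual in every direction, the minimax order is $\sqrt{\min\{p,\log\kappa\}/n}$. Under a correctly specified Gaussian model, with radii bounded away from zero, the worst-case bias of the proposed rule has exact order $n^{-2/3}$.

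*Keywords:* Conformal prediction; Contextual robust optimization; Minimax lower bound; Non-monotone risk control; Solution path

## 1 Introduction

A risk-averse decision maker needs an action and a reliable bound on its loss. CRO supplies both. Given a covariate $X$, a prediction set $\mathcal U(X)$ for the label $Y$, and a loss $\phi$, it returns

$$z(X)=\arg\min_{z\in\mathcal Z}\max_{y\in\mathcal U(X)}\phi(y,z),\qquad v(X)=\max_{y\in\mathcal U(X)}\phi(y,z(X)).$$

We call $v(X)$ the *certificate*. The output is *robust* at level $1-\alpha$ if $\mathbb P\{\phi(Y,z(X))>v(X)\}\le\alpha$. Coverage of $Y$ implies robustness, and the model selection methods of Bao et al. (2025) rest on this implication.

They also show how wasteful it can be. For $p$ Gaussian asset returns, coverage needs an ellipsoid of radius about $\sqrt p$, while robustness needs only radius $\Phi^{-1}(1-\alpha)$. Their Appendix A.2 therefore takes the smallest radius whose empirical robustness is at least $1-\alpha$. Their Theorem A.1 guarantees level $1-\alpha-2\mathfrak R_n$, where $\mathfrak R_n$ is the Rademacher complexity of the robustness indicators. They leave finite-sample control for future work.

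The difficulty is that the decision moves with the radius. Enlarging the set can turn a satisfied certificate into a violated one. This paper determines what that lack of monotonicity costs.

### 1.1 Our contributions

1. We construct an explicit portfolio problem whose solution path encodes every binary string of length $p-2$. It gives a lower bound of order $\sqrt{p/n}$ for every procedure that competes with the best radius. The remainder in Theorem A.1 of Bao et al. therefore cannot be improved in order in the worst case.

2. We find the minimax order $\sqrt{\min\{p,\log\kappa\}/n}$ under a regularity bound $\kappa$ on the residuals. Above a constant multiple of this order, a simple rule succeeds with probability exponentially close to one. Below a smaller multiple, every procedure has exponentially small worst-case success probability.

3. For Gaussian labels, we show that the rule of Bao et al. has worst-case bias of exact order $n^{-2/3}$ over all dimensions. Conformal calibration of coverage needs a correction of one observation. This rule needs a correction of order $n^{1/3}$ observations.

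### 1.2 Connections to existing works

Kiyani et al. (2025) relate prediction sets to value-at-risk certificates, and Hu et al. (2026) optimize prediction sets under a robustness constraint. Our minimax lower bound applies to such methods, whatever the shape of their sets. Lam and Qian (2019) validate a finite mesh on a solution path. Their feasibility bounds depend on the logarithm of the mesh size and not on the dimension. We show that dimension-free finite-sample guarantees cannot extend to competing with the whole path.

The closest lower bound is due to Aldirawi et al. (2026). For non-monotone losses on a grid of $M$ thresholds, they show that the conformal risk control rule has worst-case excess risk of order $\sqrt{\log M/n}$. That result concerns one rule and freely chosen losses. Here the losses must come from a single convex portfolio problem, and the procedure need not select a threshold at all.

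Our construction builds on known ideas. Exponentially long regularization paths were found by Gärtner et al. (2012) and Mairal and Yu (2012). Balcan et al. (2023) and Le et al. (2026) prove pseudo-dimension lower bounds for hyperparameter tuning that grow with the model dimension. We use an iterated tent map, as in Telgarsky (2016), and a hypercube of distributions, as in Devroye and Lugosi (1995). The new points are the validity of the bound for procedures that leave the path, and its sharp dependence on $\kappa$.

The exponent $2/3$ is familiar from cube-root asymptotics (Kim and Pollard, 1990). Huang (2026) treats a bias of that order caused by optimizing the direction of a Neyman–Pearson classifier. In our setting no direction is optimized, and the exponent comes from the roughness of the solution path.

Section 2 sets up the problem, Section 3 gives the minimax results, and Section 4 treats Gaussian labels. Proofs are in the supplementary material.

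## 2 Robust Optimization with Direct Robustness Control

### 2.1 Warm-up: portfolios with ellipsoidal prediction sets

Let $\phi(y,z)=-y^\top z$, $\mathcal Z=\{z\in[0,1]^p:\mathbf 1^\top z=1\}$ and $\alpha\in(0,1/4]$. The labeled data $(X_i,Y_i)_{i\le n}$ and the test point $(X,Y)$ are i.i.d. A pre-trained model supplies a vector $\mu(x)$ and a positive definite matrix $\Sigma(x)$. For $r>0$, the set $\{y:\|\Sigma(x)^{-1/2}(y-\mu(x))\|\le r\}$ gives the certificate

$$v(x;r)=\min_{z\in\mathcal Z}\big\{r\|\Sigma(x)^{1/2}z\|-\mu(x)^\top z\big\},$$

which increases with $r$. The objective is strictly convex on $\mathcal Z$, so its minimizer $z(x;r)$ is unique and continuous in $r$. Define

$$\xi=\Sigma(X)^{-1/2}(\mu(X)-Y),\qquad u(x;r)=\frac{\Sigma(x)^{1/2}z(x;r)}{\|\Sigma(x)^{1/2}z(x;r)\|}.$$

The certificate is violated exactly when

$$I(r)=\mathbb 1\{\langle\xi,u(X;r)\rangle>r\}$$

equals one. Let $m(r)=\mathbb E I(r)$ be the *misrobustness* of radius $r$. Let $N(r)=\sum_{i\le n}I_i(r)$ count the violations in the labeled data. We omit $x$ when it is fixed or absent.

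We use radii $r\ge1/2$. This floor lies below the Gaussian oracle radius $\Phi^{-1}(1-\alpha)>0.67$.

### 2.2 Oracle radius to minimize the certificate

A *procedure* knows the model and maps the labeled data, possibly with randomization, to a decision $\hat z(\cdot)\in\mathcal Z$ and a certificate $\hat v(\cdot)$. Every method that builds a prediction set and solves the CRO problem is of this form. Write

$$\hat m=\mathbb P\{\phi(Y,\hat z(X))>\hat v(X)\mid \hat z,\hat v\}.$$

Marginal robustness means $\mathbb E\hat m\le\alpha$. Coverage already delivers this. The purpose of direct control is also to match the certificate of the smallest robust radius.

**Definition 1 (Matching the oracle).** A procedure *matches the oracle with slack $\varepsilon$* on a given sample if $\hat m\le\alpha$, and $\hat v(\cdot)\le v(\cdot\,;r)$ for every $r\ge1/2$ with $m(r)\le\alpha-\varepsilon$.

### 2.3 First-crossing and last-crossing rules

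For an integer $0\le k<n$, define

$$\hat r_F=\min\{r\ge\tfrac12:N(r)\le k\},\qquad \hat r_L=\min\{r\ge\tfrac12:N(r')\le k\text{ for all }r'\ge r\}.$$

The minima exist because $\{r:N(r)\le k\}$ is closed and contains all large $r$. The rule of Bao et al. is $\hat r_F$ with $k=\lfloor\alpha n\rfloor$ and no floor. Removing the floor can only reduce its radius, so our negative results for that rule hold either way.

**Remark 2.1.** The rule $\hat r_L$ monotonizes the empirical risk, as in Angelopoulos et al. (2024). It satisfies $\mathbb E\,m(\hat r_L)\le(k+1)/(n+1)$ for every distribution, by the argument of Bates et al. (2021). Indeed, the events $\{\hat r_L\le r\}$ increase with $r$, and each implies $N(r)\le k$. Their union over all $r$ with $m(r)>s$ thus has probability at most $\mathbb P\{\mathrm{Bin}(n,s)\le k\}$. This union contains $\{m(\hat r_L)>s\}$, and integrating over $s$ gives the claim.

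## 3 The Minimax Price of Direct Robustness Control

**Assumption 1.** Given $X$, for every unit vector $u$, the variable $\langle\xi,u\rangle$ has density at most $\kappa$ and fourth moment at most $\kappa^4$.

We take $\kappa\in[3,\infty]$, where $\kappa=\infty$ means that no assumption is made. Put

$$d=\min\{p,\log\kappa\}.$$

### 3.1 A solution path that encodes all binary strings

Fix $1\le b\le p-2$. Index the assets by $0,\dots,p-1$, and set $a_i=(b+2)z_i$ for $i\le p-2$. Define

$$L_1=4a_0-2,\qquad L_{i+1}=8a_i-4L_i-2,\qquad e_0=a_0,\qquad e_i=a_i-L_i\quad(i\ge1).$$

We regard these as linear forms on $\mathbb R^p$ by multiplying each constant term by $\mathbf 1^\top z$. Let $A$ be the matrix whose rows are the $p$ forms

$$\mathbf 1^\top z,\qquad 16^{-i}e_i\quad(0\le i\le b),\qquad a_i\quad(b<i\le p-2).$$

They are triangular in the coordinates $(\mathbf 1^\top z,a_0,\dots,a_{p-2})$, so $A$ is invertible. Our model has no covariates and is given by

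$$\Sigma=A^\top A,\qquad \mu^\top z=a_0.\tag{1}$$

**Proposition 3.1.** Under model (1), for each $\theta\in\{\pm1\}^b$ there is a radius $r_\theta\in[1,5]$ with $v(r_\theta)\in[0,6]$ whose portfolio $z(r_\theta)$ satisfies

$$a_i=0\ \text{ if }\theta_i=-1,\qquad a_i\ge\tfrac14\ \text{ if }\theta_i=+1.$$

The idea is that the decreasing weights force $a_i\approx\max\{L_i,0\}$, and hence $L_{i+1}\approx4|L_i|-2$. The optimizer iterates a tent map, and the radius sets the starting point.

### 3.2 A lower bound for every procedure

**Theorem 3.1.** Suppose $d\ge36$. Let $c_0=1/400$ and

$$\varepsilon=c_0\min\Big\{\alpha,\sqrt{\alpha d/n}\Big\}.$$

Fix a finite $\Delta\in[1,\sqrt\kappa]$. There is a model without covariates with the following property. For every procedure, there are a distribution satisfying Assumption 1 and a radius $r^*\in[1,5]$ such that $m(r^*)\le\alpha-\varepsilon$, $v(r^*)\in[0,6]$, and

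$$\mathbb P\big\{\hat m\le\alpha+\varepsilon\ \text{ and }\ \hat v\le v(r^*)+\Delta\big\}\le e^{-c_0d}.$$

This event relaxes both requirements of Definition 1. In the distribution-free case, the permitted excess $\Delta$ can be arbitrarily large.

**Corollary 3.1.** In the setting of Theorem 3.1:

(i) A procedure that is marginally robust under Assumption 1 has, for some such distribution, $\hat v>v(r^*)+\Delta$ with probability at least $\varepsilon/(\alpha+\varepsilon)-e^{-c_0d}$.

(ii) There is a constant $C_\alpha$ such that, if $C_\alpha\log n\le d\le\alpha n$, the rule of Bao et al. has marginal misrobustness at least $\alpha+\frac{c_0}{2}\sqrt{\alpha d/n}$ for some such distribution.

### 3.3 A matching upper bound

**Theorem 3.2.** There is an absolute constant $C$ such that the following holds for every model, with or without covariates, under Assumption 1. If $C\sqrt{d/n}\le\varepsilon\le\alpha$, then $\hat r_F$ with $k=\lfloor(\alpha-\varepsilon/2)n\rfloor$ is marginally robust at level $1-\alpha$. It matches the oracle with slack $\varepsilon$ with probability at least $1-e^{-n\varepsilon^2/8}$.

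For fixed $\alpha$ and $36\le d\lesssim n$, the smallest attainable slack is therefore of order $\sqrt{d/n}$. The proof also gives $\mathfrak R_n\le C\sqrt{p/n}$, and Corollary 3.1(ii) shows that the rule of Bao et al. can lose this much.

Without covariates, the violation regions of all pairs $(z,v)$ are half-spaces, with VC dimension at most $p+1$. Learning a portfolio and certificate from scratch thus also needs only slack $O(\sqrt{p/n})$. In the worst case, tuning one radius of a pre-trained model is no easier.

**Remark 3.1.** The other regression score in Bao et al., the box score, behaves differently. With ties broken by index, its solution holds a single asset, and each asset is chosen on an interval of radii. An observation's violating radii then form at most $p$ intervals, and the proof of Theorem 3.2 gives distribution-free slack $O(\sqrt{\log(2p)/n})$.

## 4 Exact Order of the Bias under Gaussian Labels

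We now take the setting of Proposition A.1 in Bao et al.:

$$Y\mid X\sim N(\mu(X),\Sigma(X)).\tag{2}$$

Here $m(r)=1-\Phi(r)$ for every model, so the population curve is smooth and decreasing. Thresholding a continuous conformal score so that $k$ labeled scores exceed it gives error exactly $(k+1)/(n+1)$. The crossing rules can miss this value by much more than $1/n$.

**Theorem 4.1.** There are positive constants $c,C,n_0$, depending only on $\alpha$, such that the following holds for $n\ge n_0$ and $|k-\alpha n|\le\sqrt n$.

(i) For every $p$, every instance of (2), and $\hat r\in\{\hat r_F,\hat r_L\}$,

$$\Big|\mathbb E\,m(\hat r)-\frac{k+1}{n+1}\Big|\le Cn^{-2/3}.$$

(ii) Some instance of (2), with no covariates and $p\le Cn^{1/6}$ equicorrelated assets, satisfies

$$\mathbb E\,m(\hat r_F)\ge\frac{k+1}{n+1}+cn^{-2/3},\qquad \mathbb E\,m(\hat r_L)\le\frac{k+1}{n+1}-cn^{-2/3}.$$

So the rule of Bao et al. fails finite-sample robustness even when the model is correct. To make $\hat r_F$ robust on all Gaussian instances, it is necessary and sufficient to lower $k$ from $\alpha n$ by order $n^{1/3}$. The last-crossing rule with $k=\lfloor\alpha(n+1)\rfloor-1$ is always robust, and its worst-case Gaussian conservativeness has order $n^{-2/3}$.

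The exponent has a simple origin. A change $\delta$ in the radius can turn $u(r)$ through an angle of order $\sqrt\delta$, and no more. Then $N(r)$ fluctuates by $n^{1/2}\delta^{1/4}$ while its mean moves by $n\delta$. These balance at $\delta=n^{-2/3}$.

## 5 Discussion and Future Work

For ellipsoidal portfolios, we have determined the minimax price of direct robustness control and the Gaussian bias of the two crossing rules. The numerical constants are not optimized. Two questions are not addressed.

(1) *Other rules under Gaussian labels.* Theorem 3.1 covers all procedures, whereas Theorem 4.1(ii) covers only the crossing rules. We do not claim that every distribution-free rule loses $n^{-2/3}$ under (2).

(2) *Expected decision loss.* We measure efficiency by the certificate, which is the quantity that the radius controls monotonically. Bao et al. select models by expected loss. The price of minimizing that loss under a direct robustness constraint remains to be found.

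## References

Aldirawi, T., Li, Y., and Guo, W. (2026), "Conformal risk control under non-monotone losses: Theory and finite-sample guarantees," arXiv:2604.01502.

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2024), "Conformal risk control," *ICLR*.

Balcan, M.-F., Nguyen, A. T., and Sharma, D. (2023), "New bounds for hyperparameter tuning of regression problems across instances," *NeurIPS*.

Ball, K. (1986), "Cube slicing in $\mathbb R^n$," *Proceedings of the American Mathematical Society*, 97, 465–473.

Bao, Y., Hu, Y., Ren, H., Zhao, P., and Zou, C. (2025), "Optimal model selection for conformalized robust optimization," arXiv:2507.04716.

Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. I. (2021), "Distribution-free, risk-controlling prediction sets," *Journal of the ACM*, 68.

Devroye, L. and Lugosi, G. (1995), "Lower bounds in pattern recognition and learning," *Pattern Recognition*, 28, 1011–1018.

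Gärtner, B., Jaggi, M., and Maria, C. (2012), "An exponential lower bound on the complexity of regularization paths," *Journal of Computational Geometry*, 3, 168–195.

Hu, Y., Tan, J., Zou, C., Bao, Y., and Ren, H. (2026), "Conformal robustness control: A new strategy for robust decision," *ICLR*.

Huang, Y. (2026), "Tightening control in Neyman–Pearson linear classification," arXiv:2607.03590.

Kim, J. and Pollard, D. (1990), "Cube root asymptotics," *The Annals of Statistics*, 18, 191–219.

Kiyani, S., Pappas, G., Roth, A., and Hassani, H. (2025), "Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents," arXiv:2502.02561.

Lam, H. and Qian, H. (2019), "Combating conservativeness in data-driven optimization under uncertainty: A solution path approach," arXiv:1909.06477.

Le, T. Q., Nguyen, A. T., and Nguyen, V. A. (2026), "Provably data-driven multiple hyper-parameter tuning with structured loss function," arXiv:2602.02406.

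Mairal, J. and Yu, B. (2012), "Complexity analysis of the Lasso regularization path," *ICML*.

Telgarsky, M. (2016), "Benefits of depth in neural networks," *COLT*.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

---

# Supplementary Material

## A Main lemmas

Besides the Hoeffding, McDiarmid, Efron–Stein and Berry–Esseen inequalities, we use three published results. For a function class $\mathcal F$ and i.i.d. $Z_i$, write $E_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\sum_{i\le n}(f(Z_i)-\mathbb Ef)|$.

- **VC bound.** An indicator class of VC dimension at most $D$, where $D\ge1$, has $E_n(\mathcal F)\le C\sqrt{Dn}$. The same holds for the Rademacher sum (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- **Bracketing bound.** If $\mathcal F$ has envelope $F$ and $L_2$ bracketing numbers $N_{[\,]}(t)$, then $E_n(\mathcal F)\le C\sqrt n\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(t)}\,dt$ (ibid., Theorem 2.14.2).
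- **Cube slicing.** If $\zeta$ is uniform on a cube of side $h$ and $\|u\|=1$, then $\langle\zeta,u\rangle$ has density at most $\sqrt2/h$ (Ball, 1986).

The following lemmas are proved in Section D.

**Lemma A.1.** For each $(x,y)$, the set $\{r>0:I(r)=1\}$ is a union of at most $2^p$ intervals.

**Lemma A.2.** For each $x$ and $0<r<s$, we have $\langle u(r),u(s)\rangle\ge r/s$. In particular, $\|u(r)-u(s)\|\le2\sqrt{s-r}$ when $s\ge1/2$.

**Lemma A.3.** For $a\ge1/2$, let $\pi(a,\delta)$ be the probability that $I(\cdot)$ is not constant on $[a,a+\delta]$.

(i) Under Assumption 1, $\pi(a,\delta)\le17\kappa\delta^{1/4}$ for $\delta\le1$.

(ii) Under Assumption 1, $\mathbb P\{I(r)=1\text{ for some }r\ge R\}\le C\kappa^4/R$ for integers $R\ge1$.

(iii) Under (2), $\pi(a,\delta)\le C_R\sqrt\delta$ whenever $a+\delta\le R$, where $C_R$ depends only on $R$.

## B Proofs for the minimax results

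### B.1 Proof of Proposition 3.1

On the hyperplane $\mathbf 1^\top z=1$, the objective is the convex function $r\sqrt{V(a)}-a_0$, where

$$V(a)=1+\sum_{i=0}^b256^{-i}e_i^2+\sum_{i>b}a_i^2.$$

The simplex is $\{a\ge0:\sum_ia_i\le b+2\}$. For $0\le i\le b$,

$$\tfrac12\partial_iV=256^{-i}(e_i-g_i),\qquad g_i=\sum_{j=i+1}^b256^{i-j}e_j\,\partial_iL_j.$$

The derivatives $\partial_iL_j$ are constants, with $|\partial_iL_j|\le2\cdot4^{j-i}$. Hence $|g_i|\le2/63<0.05$ whenever $|e_j|\le1$ for all $j>i$.

**Step 1: a backward construction.** Since $g_i$ involves only later coordinates, we can assign values in the order $i=b,\dots,1$. Start from $T_b=1/2$ and set

$$(a_i,L_i,e_i)=\begin{cases}(T_i-g_i,\ T_i-2g_i,\ g_i)&\text{if }\theta_i=+1,\\(0,\ -T_i,\ T_i)&\text{if }\theta_i=-1,\end{cases}\qquad T_{i-1}=\frac{L_i+2}{4}.$$

Finally set $a_0=T_0$, and $a_i=0$ for $i>b$. In both cases $e_i=a_i-L_i$ and $2a_i-L_i=T_i$. Therefore $L_1=4a_0-2$ and $L_{i+1}=4T_i-2=8a_i-4L_i-2$. So the assigned numbers are the values of the forms $L_i$ and $e_i$ at $a$.

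By backward induction, $T_i\in[0.3,0.7]$, $|g_i|\le0.05$, $|e_i|\le0.7$ and $|L_i|\le0.8$. Thus $a_i\in[1/4,3/4]$ when $\theta_i=+1$, the point $a$ lies in the simplex, and $1\le V(a)\le3/2$.

**Step 2: optimality.** Put $t=a_0-g_0\in[1/4,3/4]$ and $r_\theta=\sqrt{V(a)}/t\in[1,5]$. The gradient of the objective at $a$ is $\nabla V/(2t)-(1,0,\dots,0)$. Its $i$th coordinate vanishes if $i=0$, if $i>b$, or if $\theta_i=+1$. If $\theta_i=-1$, it equals $256^{-i}(T_i-g_i)/t>0$, and $a_i=0$.

By convexity, $a$ minimizes the objective over the whole nonnegative orthant, and hence over the simplex. Finally, $v(r_\theta)=V(a)/t-a_0\in[0,6]$. ∎

### B.2 Proof of Theorem 3.1

Use model (1) with $b=\lfloor d/6\rfloor-2$. Then $d/12\le b\le p-2$ and $16^{b+2}\le\sqrt\kappa$.

**Step 1: the distributions.** Define $2b+1$ scenarios by the losses

$$\ell_0=-1,\qquad \ell_{i,+1}=80\Delta\,a_i-1,\qquad \ell_{i,-1}=80\Delta\,(\tfrac14-a_i)-1\qquad(1\le i\le b).$$

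As before, constants are multiplied by $\mathbf 1^\top z$, so $\ell_J(z)=-y_J^\top z$ for a vector $y_J$. Let $\zeta$ be uniform on the centered cube of side $1/(b+2)$ in $\mathbb R^p$, independent of the scenario $J$. Put $Y=y_J-A^\top\zeta$, so that

$$\phi(Y,z)=\ell_J(z)+\langle\zeta,Az\rangle.$$

Set

$$\eta=\min\Big\{\frac12,\sqrt{\frac{b}{64\alpha n}}\Big\},\qquad w=\frac{8\alpha}{4-3\eta}\in[2\alpha,3.2\alpha],\qquad \varepsilon^*=\frac{w\eta}{8}.$$

Then $w(1-\eta)/2=\alpha-\varepsilon^*$, $nw\eta^2\le b/20$, and $\varepsilon^*\ge\min\{\alpha/8,\sqrt{\alpha b/n}/32\}\ge\varepsilon$.

For $\theta\in\{\pm1\}^b$, let $P_\theta$ give scenario $0$ probability $1-w$ and scenario $(i,\tau)$ probability $w(1-\eta\tau\theta_i)/(2b)$.

**Step 2: the noise changes any loss by at most one.** By induction, the absolute values of the coefficients of $L_i$, including its constant term, sum to at most $6^i$. For $z\in\mathcal Z$ this gives $|e_i|\le(1+6^i)(b+2)$. Hence

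$$\|Az\|_1\le1+(b+2)+(b+2)\sum_{i\ge1}16^{-i}(1+6^i)\le2(b+2),$$

and $|\langle\zeta,Az\rangle|\le1$ on $\mathcal Z$.

**Step 3: Assumption 1 holds.** We have $\xi=\Sigma^{-1/2}(\mu-y_J)+O\zeta$, where $O=\Sigma^{-1/2}A^\top$ is orthogonal. By cube slicing, each unit projection of $\xi$ has density at most $\sqrt2(b+2)\le\kappa$.

Let $z\in\mathbb R^p$ satisfy $\|Az\|\le1$. Then $|\mathbf 1^\top z|\le1$ and $|e_i|\le16^i$, so $|L_1|\le6$. The identity $L_{i+1}=8e_i+4L_i-2\,\mathbf 1^\top z$ gives $|L_i|\le16^i$ by induction, so $|a_i|\le2\cdot16^i$ for $i\le b$. Therefore

$$\|\Sigma^{-1/2}(\mu-y_J)\|=\sup_{\|Az\|\le1}|a_0+\ell_J(z)|\le240\,\Delta\,16^b.$$

Each unit projection of $\zeta$ has fourth moment at most $3(2b+4)^{-4}\le1$. So each unit projection of $\xi$ has $L_4$ norm at most $\Delta16^{b+2}\le\kappa$.

**Step 4: a good output reveals $\theta$.** Take $r^*=r_\theta$. By Proposition 3.1 and Step 2, the portfolio $z(r_\theta)$ has loss at most $0\le v(r_\theta)$ in scenario $0$ and in every scenario $(i,-\theta_i)$. Under $P_\theta$ it follows that

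$$m(r_\theta)\le w(1-\eta)/2=\alpha-\varepsilon^*.$$

Now take any output $(\hat z,\hat v)$. Set $\hat\theta_i=+1$ if $a_i(\hat z)\ge1/8$, and $\hat\theta_i=-1$ otherwise. In scenario $(i,\hat\theta_i)$, the loss of $\hat z$ is at least $10\Delta-2>6+\Delta$. If $\hat v\le v(r_\theta)+\Delta$, all these scenarios are violations. Writing $H$ for the Hamming distance between $\hat\theta$ and $\theta$, we then have

$$\hat m\ge\frac{w(1-\eta)}2+\frac{w\eta H}{b}=\alpha-\varepsilon^*+\frac{8\varepsilon^*H}{b}.$$

The event in the theorem therefore implies $H\le b/4$.

**Step 5: $\theta$ cannot be recovered.** We may let the procedure observe $(J,\zeta)$ for each labeled point. Let $Q$ give scenario $0$ probability $1-w$ and every other scenario probability $w/(2b)$, with the same law of $\zeta$. Then $\mathbb E_Q(dP_\theta/dQ)^2=1+w\eta^2$.

If $\theta$ is uniform and the data come from $Q^n$, then $\hat\theta$ is independent of $\theta$, so $H\sim\mathrm{Bin}(b,1/2)$. By the Cauchy–Schwarz and Hoeffding inequalities,

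$$2^{-b}\sum_\theta P_\theta^n\{H\le b/4\}\le(1+w\eta^2)^{n/2}e^{-b/16}\le e^{-3b/80}\le e^{-c_0d}.$$

The same bound holds for at least one $\theta$. ∎

### B.3 Proof of Corollary 3.1

For (i), Markov's inequality gives $\mathbb P\{\hat m\le\alpha+\varepsilon\}\ge\varepsilon/(\alpha+\varepsilon)$. Subtract the bound of Theorem 3.1.

For (ii), we have $\varepsilon=c_0\sqrt{\alpha d/n}$. By Hoeffding's inequality, $N(r^*)\le\alpha n$ except with probability $e^{-2c_0^2\alpha d}$. On that event, the selected radius is at most $r^*$, so $\hat v\le v(r^*)$. Theorem 3.1 then gives

$$\mathbb E\hat m\ge\alpha+\varepsilon-e^{-c_0d}-e^{-2c_0^2\alpha d}.$$

The two exponentials sum to at most $\varepsilon/2$ when $C_\alpha$ is large. ∎

### B.4 Proof of Theorem 3.2

Let $Z=\sup_{r\ge1/2}|N(r)/n-m(r)|$. We bound $\mathbb EZ$ in two ways.

By Lemma A.1, the violation pattern of $s$ observations changes at most $2^{p+1}s$ times as $r$ increases. At $s=2p+4$ we have $2^{p+1}s+1<2^s$. So $\{I(r):r>0\}$ has VC dimension at most $2p+3$, and both $\mathbb EZ$ and $\mathfrak R_n$ are at most $C\sqrt{p/n}$.

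Next suppose $\kappa<\infty$, and fix $t\in(0,1]$. Take $R=\lceil C\kappa^4/t^2\rceil$. Cut $[1/2,R]$ into intervals of length at most $(t^2/(17\kappa))^4$, and add $[R,\infty)$. On each piece, the infimum and supremum of $I(r)$ form a bracket of $L_2$ size at most $t$, by Lemma A.3(i) and (ii). Thus $N_{[\,]}(t)\le(C\kappa/t)^{10}$, and the bracketing bound gives $\mathbb EZ\le C\sqrt{\log\kappa/n}$.

Hence $\mathbb EZ\le\varepsilon/4$ if the constant in the theorem is large enough. Since $m(\hat r_F)\le\alpha-\varepsilon/2+Z$, marginal robustness follows.

By McDiarmid's inequality, $Z\le\varepsilon/2$ with probability at least $1-e^{-n\varepsilon^2/8}$. On that event $m(\hat r_F)\le\alpha$. Moreover, every $r\ge1/2$ with $m(r)\le\alpha-\varepsilon$ has $N(r)\le k$. So $\hat r_F\le r$, and $v(\cdot\,;\hat r_F)\le v(\cdot\,;r)$. ∎

## C Proof of Theorem 4.1

In this section, constants depend only on $\alpha$, and $n$ is large. Let $s_+=1-\Phi(1/2)>0.3$. For $0<s\le s_+$, put $r_s=\Phi^{-1}(1-s)$, so that $N(r_s)\sim\mathrm{Bin}(n,s)$.

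Assumption 1 holds with $\kappa=3$. By Lemma A.3(ii), we can fix $R$ such that a violation at some radius $r\ge R$ has probability at most $\alpha/2$. In particular $R>r_\alpha$. Hoeffding's inequality gives

$$\mathbb P\{\max_{r\ge R}N(r)>k\}\le e^{-cn}.\tag{C.1}$$

### C.1 Two identities

Define

$$A_F(s)=\mathbb P\Big\{\min_{1/2\le r\le r_s}N(r)\le k<N(r_s)\Big\},\qquad A_L(s)=\mathbb P\Big\{N(r_s)\le k<\max_{r\ge r_s}N(r)\Big\}.$$

We have $m(\hat r)\ge s$ exactly when $\hat r\le r_s$. The probability of this event is $\mathbb P\{N(r_s)\le k\}+A_F(s)$ for $\hat r_F$, and $\mathbb P\{N(r_s)\le k\}-A_L(s)$ for $\hat r_L$. Recall that

$$\int_0^1\mathbb P\{\mathrm{Bin}(n,s)=j\}\,ds=\frac1{n+1}\qquad(0\le j\le n).\tag{C.2}$$

Since $\mathbb P\{\mathrm{Bin}(n,s)\le k\}\le e^{-cn}$ for $s>s_+$, integration gives

$$\begin{aligned}\mathbb E\,m(\hat r_F)&=\frac{k+1}{n+1}+\int_0^{s_+}A_F(s)\,ds+O(e^{-cn}),\\ \mathbb E\,m(\hat r_L)&=\frac{k+1}{n+1}-\int_0^{s_+}A_L(s)\,ds+O(e^{-cn}).\end{aligned}\tag{C.3}$$

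For $r_s\in[1/2,R]$, write $\mathbb P_j$ for probability given $N(r_s)=j$. Up to order, the sample then consists of $j$ independent draws given $I(r_s)=1$ and $n-j$ independent draws given $I(r_s)=0$. Both conditioning events have probability at least $c$.

Let $\pi_{01}=\mathbb P\{I(r_s)=0,I(r)=1\}$ and $\pi_{10}=\mathbb P\{I(r_s)=1,I(r)=0\}$. Since $\pi_{01}-\pi_{10}=m(r)-s$,

$$\mathbb E_j[N(r)-N(r_s)]=n\{m(r)-s\}+(ns-j)\Big(\frac{\pi_{01}}{1-s}+\frac{\pi_{10}}s\Big).\tag{C.4}$$

For $r\in[1/2,R]$, Lemma A.3(iii) gives $\pi_{01}+\pi_{10}\le C\sqrt{|r-r_s|}$. Also $|m(r)-s|\asymp|r-r_s|$ on this range.

### C.2 The upper bound

If $r_s>R$, then $A_F(s)$ and $A_L(s)$ are at most $e^{-cn}$ by (C.1). Otherwise put

$$D(r)=\operatorname{sign}(r-r_s)\{N(r)-N(r_s)\},\qquad D=\max_{1/2\le r\le R}D(r).$$

By (C.1),

$$\max\{A_F(s),A_L(s)\}\le\mathbb P\{D\ge|N(r_s)-k|\}+e^{-cn}.\tag{C.5}$$

We may restrict attention to values $j$ of $N(r_s)$ with $|j-ns|\le n^{2/3}$. The remaining values have total probability at most $2e^{-2n^{1/3}}$.

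**Step 1: drift.** With $\delta=|r-r_s|$, identity (C.4) gives

$$\mathbb E_jD(r)\le-2cn\delta+Cn^{2/3}\sqrt\delta\le-cn\delta+C_1n^{1/3}.\tag{C.6}$$

**Step 2: fluctuation.** Let $W(\delta)$ be the supremum of $|D(r)-\mathbb E_jD(r)|$ over the window $\{r\in[1/2,R]:|r-r_s|\le\delta\}$. Consider the functions $\mathbb 1\{I(r)\ne I(r_s)\}$ for $r$ in this window. An envelope $F$ is the indicator that $I$ is not constant there.

Under either conditional law, Lemma A.3(iii) gives $\|F\|_2^2\le C\sqrt\delta$. Cutting the window into pieces of length at most $ct^4$ gives $N_{[\,]}(t)\le1+C\delta/t^4$. Applying the bracketing bound to each of the two groups of observations,

$$\mathbb E_jW(\delta)\le C\sqrt n\int_0^{C\delta^{1/4}}\sqrt{1+\log(1+C\delta/t^4)}\,dt\le C\sqrt n\,\delta^{1/4}.$$

Resampling one observation within its group changes $W(\delta)$ by at most one. It causes no change unless $F=1$ at the old or the new value. The Efron–Stein inequality thus bounds the variance by $Cn\sqrt\delta$, and so

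$$\mathbb E_jW(\delta)^2\le Cn\sqrt\delta\qquad\text{for all }\delta>0.$$

**Step 3: peeling.** Let $x\ge2C_1n^{1/3}$. If $D\ge x$, then (C.6) gives an $r$ with $D(r)-\mathbb E_jD(r)\ge x/2+cn|r-r_s|$. Let $l\ge0$ be the least integer with $|r-r_s|\le2^lx/n$. Then $W(2^lx/n)\ge c\,2^lx$, and therefore

$$\mathbb P_j\{D\ge x\}\le\sum_{l\ge0}\frac{Cn\sqrt{2^lx/n}}{4^lx^2}\le C\sqrt n\,x^{-3/2}.$$

After enlarging $C$, this holds for every $x>0$. By (C.2) and (C.5), each integral in (C.3) is at most

$$\frac1{n+1}\Big(1+2\sum_{x\ge1}\min\{1,C\sqrt n\,x^{-3/2}\}\Big)+Ce^{-cn^{1/3}}\le Cn^{-2/3}.$$

This proves (i). ∎

### C.3 The lower bound

**Step 1: the portfolio problem.** Let $h=n^{-2/3}$ and $S=[\alpha,\alpha+n^{-1/2}]$. Choose a grid $t_1<\dots<t_p$ of spacing $h$ that spans $\{r_s:s\in S\}$, with two extra points on each side. We can take $p\le Cn^{1/6}$, and the grid lies in $[1/2,R]$. Set

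$$\sigma_i=2^{-i},\qquad\rho=1-\frac h{4R},\qquad\Sigma_{ii}=\sigma_i^2,\qquad\Sigma_{il}=\rho\sigma_i\sigma_l\quad(i\ne l).$$

Define the means by $\mu_1=0$ and $\mu_i-\mu_{i+1}=\sigma_{i+1}(t_i+h/2)$.

We claim that $z(t_l)$ holds asset $l$ alone. Put $f_i(r)=r\sigma_i-\mu_i$, so that

$$f_i(r)-f_{i+1}(r)=\sigma_{i+1}(r-t_i-h/2).$$

For $i\ne l$, the difference $f_i(t_l)-f_l(t_l)$ telescopes into positive terms. If $i<l$, the term involving $f_i$ is at least $\sigma_{i+1}h/2$. If $i>l$, it is at least $\sigma_ih/2$. In both cases,

$$f_i(t_l)-f_l(t_l)\ge\sigma_ih/4\ge t_l(1-\rho)\sigma_i.$$

At vertex $l$ and radius $t_l$, the gradient of the objective has $l$th coordinate $f_l(t_l)$ and $i$th coordinate $f_i(t_l)-t_l(1-\rho)\sigma_i$. The $l$th coordinate is smallest, which proves the claim. Consequently,

$$\|u(t_l)-u(t_{l+1})\|=\sqrt{2(1-\rho)}\asymp n^{-1/3}.$$

**Step 2: a nearby radius with many changes.** Fix $s\in S$ and one side of $r_s$. The two nearest grid points on that side are within $2h$ of $r_s$. By the triangle inequality and Lemma A.2, one of them, say $t$, has $u(t)$ at an angle $\vartheta\asymp n^{-1/3}$ from $u(r_s)$.

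For independent standard normal variables $G_1,G_2$, write

$$\langle\xi,u(r_s)\rangle=G_1,\qquad\langle\xi,u(t)\rangle=G_1\cos\vartheta+G_2\sin\vartheta.$$

If $r_s-\vartheta\le G_1\le r_s$ and $G_2\ge2$, the second variable is at least $r_s+\vartheta-O(\vartheta^2)$. This exceeds $t$, because $|t-r_s|=O(\vartheta^2)$. So at $r=t$ we have $\pi_{01}\ge cn^{-1/3}$, while $\pi_{01}+\pi_{10}\le Cn^{-1/3}$.

**Step 3: crossing the level.** Let $|j-k|\le n^{1/3}$, so that $|j-ns|\le3\sqrt n$. Under $\mathbb P_j$, the difference $N(t)-N(r_s)$ is distributed as a sum of independent variables bounded by one. Its variance has order $n^{2/3}$ by Step 2, and its mean is $O(n^{1/3})$ by (C.4). The Berry–Esseen error is $O(n^{-1/3})$, so

$$\mathbb P_j\{N(t)>j+n^{1/3}\}\ge c,\qquad\mathbb P_j\{N(t)<j-n^{1/3}\}\ge c.$$

By Stirling's formula, each such $j$ has $\mathbb P\{N(r_s)=j\}\ge cn^{-1/2}$.

Taking $t>r_s$ and summing over $k-n^{1/3}<j\le k$ gives $A_L(s)\ge cn^{-1/6}$. Taking $t<r_s$ and summing over $k<j\le k+n^{1/3}$ gives $A_F(s)\ge cn^{-1/6}$. Since $S$ has length $n^{-1/2}$, (C.3) proves (ii). ∎

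## D Proofs of main lemmas

### D.1 Proof of Lemma A.1

The map $(r,z)\mapsto\lambda=rz/\|\Sigma^{1/2}z\|$ is a bijection from $(0,\infty)\times\mathcal Z$ onto the nonzero nonnegative vectors, and $r=\|\Sigma^{1/2}\lambda\|$. The gradient of the objective at $z$ is $\Sigma\lambda-\mu$. Thus $z=z(r)$ exactly when, for some set of assets $J$, the vector $\lambda$ lies in the convex set

$$K_J=\big\{\lambda\ge0:\ \lambda_i=0\text{ for }i\notin J,\ \ (\Sigma\lambda-\mu)_i\le(\Sigma\lambda-\mu)_l\text{ for all }i\in J\text{ and all }l\big\}.$$

A violation means $\langle\xi,\Sigma^{1/2}\lambda\rangle>\|\Sigma^{1/2}\lambda\|^2$. This condition defines a convex set that excludes $0$. Its intersection with $K_J$ is convex, so its image under $\lambda\mapsto\|\Sigma^{1/2}\lambda\|$ is an interval. There are at most $2^p$ choices of $J$. ∎

### D.2 Proof of Lemma A.2

Write $\sigma_r=\|\Sigma^{1/2}z(r)\|$ and $\rho=\langle u(r),u(s)\rangle$. First-order optimality gives

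$$\langle r\Sigma^{1/2}u(r)-\mu,\ z(s)-z(r)\rangle\ge0,$$

and the same inequality with $r$ and $s$ exchanged. Adding the two,

$$\rho\,(r\sigma_s+s\sigma_r)\ge r\sigma_r+s\sigma_s\ge\frac rs(r\sigma_s+s\sigma_r).$$

So $\rho\ge r/s$, and $\|u(r)-u(s)\|^2\le2(s-r)/s$. ∎

### D.3 Proof of Lemma A.3

Condition on $X$, and let

$$\Omega=\sup_{a\le r\le a+\delta}|\langle\xi,u(r)-u(a)\rangle|.$$

At dyadic level $l\ge0$ of the interval there are $2^l$ increments. By Lemma A.2, each has $L_4$ norm at most $2\kappa\sqrt{\delta2^{-l}}$. Every dyadic point is reached from $a$ with at most one increment per level, and $u$ is continuous. Therefore

$$\|\Omega\|_4\le\sum_{l\ge0}2^{l/4}\cdot2\kappa\sqrt{\delta2^{-l}}\le13\kappa\sqrt\delta.\tag{D.1}$$

This uses only the fourth-moment condition.

(i) If $I$ is not constant on the interval, then $|\langle\xi,u(a)\rangle-a|\le\Omega+\delta$. So either $\Omega>\delta^{1/4}$ or $|\langle\xi,u(a)\rangle-a|\le2\delta^{1/4}$. These events have probabilities at most $13\kappa\delta^{1/4}$ and $4\kappa\delta^{1/4}$.

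(ii) By (D.1), $\sup_{l\le r\le l+1}|\langle\xi,u(r)\rangle|$ has $L_4$ norm at most $14\kappa$. The probability in question is thus at most $\sum_{l\ge R}(14\kappa/l)^4\le C\kappa^4/R$.

(iii) Let $G=\langle\xi,u(a)\rangle$ and $\xi_\perp=\xi-Gu(a)$, which are independent. Put $\rho(r)=\langle u(a),u(r)\rangle\in[a/r,1]$. Then $I(r)=1$ exactly when

$$G>\frac{r-\langle\xi_\perp,u(r)-u(a)\rangle}{\rho(r)}.$$

For $r\in[a,a+\delta]\subset[1/2,R]$, the right side is within $C_R(\delta+\Omega_\perp)$ of $a$, where $\Omega_\perp$ is $\Omega$ with $\xi_\perp$ in place of $\xi$. So $I$ can change only if $|G-a|\le C_R(\delta+\Omega_\perp)$. The density of $G$ is at most one, and (D.1) applies to $\xi_\perp$ with $\kappa=3$. By independence,

$$\pi(a,\delta)\le2C_R(\delta+\mathbb E\Omega_\perp)\le C_R'\sqrt\delta.\qquad∎$$
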